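# Functional Gradient Descent on Nested Decision Trees: A Sharp Fourth-Power Loss in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive functional gradient descent refines a finite representation until it resolves the gradient to a prescribed relative error. Its guarantees count iterations and do not bound the size of the representation. We find the best dimension-free exponent in such a bound when the representation is an axis-parallel decision tree that is only ever refined, and the loss is the squared $L^2$ distance to a target on the unit cube.

For every $\theta<1$ and $p>0$, in a sufficiently high dimension, there is a target that trees with $\delta^{-p}$ leaves approximate to accuracy $\delta$, while every nested sequence of trees needs $\delta^{-4\theta p+o(1)}$ leaves along a sequence of accuracies. This holds for arbitrary split positions, polynomial leaves of fixed degree, and full knowledge of the target. Conversely, a rule with access to best trees of given sizes converges linearly and loses at most a fourth power on every target. For randomized rules, measured by expected logarithmic size, the sharp exponent is $e$. Finally, with midpoint splits and constant leaves, always taking the smallest admissible refinement can cost exponentially many leaves.

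## 1 Introduction

Gradient descent in function space must store its gradients in some finite form. Csillag et al. [10] refine that form whenever a relative error test fails. They prove linear convergence under smoothness, compatibility and Polyak-Łojasiewicz assumptions, and they use decision trees as the representation for regression.

The cost of an iteration depends on the size of the current tree, which their analysis leaves open. The natural strengthening would say that the adaptive tree is never much larger than the best fixed tree of the same accuracy. We ask how far this can hold for their introductory loss, taken in dimension $d$:

$$L(f)=\tfrac12\|f-f^\star\|_{L^2([0,1)^d)}^2. \tag{1}$$

All their assumptions hold for (1), with every constant equal to one.

The obstacle is that refinement cannot undo a split. Splits that are economical at low accuracy may fragment the regions that matter at high accuracy, so their costs multiply. We show that even perfect foresight cannot always avoid this. **The sharp dimension-free loss is a fourth power of the optimal number of leaves.** Equivalently, where the best $n$-leaf trees converge like $n^{-a}$, nested trees can guarantee $n^{-a/4}$ and no better power in all dimensions.

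Our **main contributions** are:

- We construct targets, under Lebesgue measure and in high dimension, on which every nested sequence of trees loses an exponent arbitrarily close to $4$ at infinitely many accuracies. Randomized sequences lose an exponent arbitrarily close to $e$ in expected logarithmic size (Theorem 3.6).
- We give matching refinement rules for the loss (1), at every tolerance in $(0,1)$ and learning rate in $(0,2)$. They use best trees of prescribed sizes, so they bound size and not running time (Proposition 3.5).
- With midpoint splits and constant leaves, we show that the smallest refinement passing the test can lead to more than $2^{d/3}$ leaves where $2d+1$ suffice (Proposition 4.1).

The lower bound concerns a single tree carried from one iteration to the next, as in the pseudocode of [10]. It does not cover methods that rebuild the tree or store a sum of unrelated trees. The dimension in our construction is very large. It must tend to infinity as the exponent approaches $4$, and we do not determine the exponent in each fixed dimension.

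**Related work.** The relative error test of [10] has since been used to grow neural networks [12]. In numerical analysis, refinement without coarsening achieves optimal rates for suitable adaptive wavelet and finite element methods [7, 13, 16], and near-best subtrees of a fixed master tree can be computed efficiently [3]. In those settings the common refinement of two representations has size at most the sum of their sizes. With a free choice of split direction, as in CART, dyadic CART and anisotropic approximation [5, 9, 11], it can be as large as their product.

The closest lower bounds are those of Blanc, Lange and Tan [4]. They prove superpolynomial size gaps for influence-based and impurity-based splitting, and an exponential gap for exact representation. Statistical gaps between greedy and optimal trees appear in [17]. These results concern particular training rules. Ours holds for all nested sequences, and our upper bound shows that nestedness alone causes only a polynomial gap. We know of no published result that determines its exponent.

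The constants $4$ and $e$, and the strategies attaining them, come from online bidding [8]. The constant $4$ also arises in hierarchical clustering [2]. Our task is to force the bidding problem on a function defined on the whole cube, with independent coordinates. For this we adapt the cheat sheets of Aaronson, Ben-David and Kothari [1], and use Savický's function [15] as analyzed in [14]. We pass from depth to size by a random restriction, in the spirit of Urquhart's XOR substitution [18].

## 2 Background: trees, nested runs and queries

Let $\Omega=[0,1)^d$, with Lebesgue measure. A *tree* $T$ recursively splits $\Omega$ into half-open boxes by axis-parallel hyperplanes, and $|T|$ is its number of leaves. It is *dyadic* if every split is at a midpoint. We write $T\preceq T'$ if $T'$ arises from $T$ by splitting leaves.

To *graft* $T'$ onto $T$, apply $T'$ inside every leaf of $T$ and omit the splits that miss. The resulting leaves are the nonempty intersections of a leaf of $T$ with a leaf of $T'$.

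Fix a degree $r\ge0$. Let $V(T)$ consist of the functions that, on each leaf, are polynomials of degree at most $r$ in each variable. Put

$$\operatorname{err}(T)=\operatorname{dist}_{L^2}(f^\star,V(T)),\qquad N^\star(\delta)=\min\{|T|:\operatorname{err}(T)\le\delta\}.$$

A *nested run* is any sequence $(T_t,f_t)_{t\ge0}$ with $T_t\preceq T_{t+1}$ and $f_t\in V(T_t)$. Its cost at accuracy $\delta$ is

$$N(\delta)=\min\{|T_t|:\|f_t-f^\star\|_2\le\delta\},$$

with $\min\emptyset=\infty$. Define $N_1(\delta)$ in the same way with the $L^1$ norm, so that $N_1\le N$.

The method of [10] refines the tree until an approximate gradient $g_t\in V(T_{t+1})$ and a bound $U_t\ge\|g_t-\nabla L(f_t)\|$ satisfy

$$(1+\epsilon)U_t<\epsilon\|g_t\|. \tag{2}$$

It then sets $f_{t+1}=f_t-\eta g_t$. Starting from $f_0\in V(T_0)$, this is a nested run, whatever norm, tolerance and learning rate are used.

We also use Boolean decision trees, which query the bits of an input $z\in\{0,1\}^d$. A *subcube* of codimension $c$ fixes $c$ bits. A *query strategy* adaptively queries every bit exactly once. A function is *determined* after $q$ queries if it is constant on the inputs consistent with the answers.

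## 3 Method

We first construct targets that are hard for every nested run. We then give a refinement rule that matches the lower bound. Proofs are in Appendix A.

### 3.1 Targets that defeat every nested run

For a permutation $\pi$ of $\{1,\dots,m\}$, define

$$\operatorname{cost}_\pi(k)=\pi_1+\dots+\pi_i,\qquad\text{where $i$ is the first index with }\pi_i\ge k.$$

This is what a bidder pays before meeting an unknown threshold $k$. The following lemma is known [8], and we include a proof of the form we need.

**Lemma 3.1 (Online bidding).** *Let $\gamma\in(0,1)$. For all sufficiently large $m$:*

1. *Every $\pi$ has some $k$ with $\operatorname{cost}_\pi(k)\ge4(1-\gamma)k$.*
2. *Every random $\pi$ has some $k$ with $\mathbb E\operatorname{cost}_\pi(k)\ge e(1-\gamma)k$.*

To turn bids into queries, we need keys that are expensive to find and cheap to check.

**Lemma 3.2 (Keys).** *Let $D=4^h$ and $c=3^h$. There is a partition $\mathcal C$ of $\{0,1\}^D$ into at most $2^c$ subcubes of codimension at most $c$ with the following property. An adversary can answer queries so that, after any $q$ queries, at least $2^{(D-q)/c}$ members of $\mathcal C$ remain consistent with the answers.*

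Fix $m$ and $\gamma\in(0,1)$. Set $Q=Dm(m+1)/2$ and $W=cm(m+1)/2$, and take $h$ large enough that

$$(m+2)W\le\gamma D,\qquad 2^{\gamma D/c}>Q. \tag{3}$$

This is possible because $D/c=(4/3)^h$ and $\log Q=O(h)$. Give the members of $\mathcal C$ distinct labels in $\{0,1\}^c$. Our Boolean input has two kinds of bits.

- **Blocks.** For $1\le j\le m$, block $j$ consists of $j$ copies of $\{0,1\}^D$. Its *key* $a_j\in\{0,1\}^{jc}$ lists the labels of the members of $\mathcal C$ containing those copies.
- **Sheets.** For each $j$ and each $a\in\{0,1\}^{jc}$ there is a separate sheet $y_{j,a}\in\{0,1\}^W$. It is read as a list of $m$ entries, the $l$-th having $lc$ bits.

The total number of bits, $d$, depends only on $m$ and $\gamma$. For $1\le k\le m$, define

$$G_k(z)=1\iff\text{for every }j\ge k,\text{ entries }k,\dots,m\text{ of }y_{j,a_j}\text{ are }a_k,\dots,a_m.$$

Thus $G_1\le\dots\le G_m$. Finding the key of any one block $j\ge k$ reveals a sheet that makes $G_k$ cheap to check. Partial work on several blocks does not suffice.

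**Proposition 3.3 (Query costs).** *For these functions:*

1. *For each $k$, a decision tree of depth at most $(1+\gamma)kD$ determines all of $G_1,\dots,G_k$.*
2. *For every query strategy there are an input and a permutation $\pi$ such that, on this input and for every $k$, determining $G_k$ takes at least $(1-\gamma)D\operatorname{cost}_\pi(k)$ queries.*

We now move to the continuous cube. Let $s\ge r+2$ and $M$ be powers of two, and put $\chi(x)_i=\lfloor sMx_i\rfloor\bmod2$. Choose positive amplitudes $A_1,\dots,A_m$ with $A_{k+1}\le A_k/2$, and set $A_{m+1}=0$. Let $\ell(z)$ be the least $k$ with $G_k(z)=1$, or $m+1$ if there is none. Define

$$\Phi(z)=A_{\ell(z)},\qquad\phi=\Phi\circ\chi.$$

**Proposition 3.4 (From queries to leaves).** *Let $C=2m(4s^d+3^d)$.*

1. *For $0\le k\le m$, some dyadic tree with at most $(sM)^{(1+\gamma)kD}$ leaves carries a piecewise constant function uniformly within $A_{k+1}$ of $\phi$.*
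2. *For every nested run there is a permutation $\pi$ such that, for all $t$ and all $1\le k\le m$,*

$$\|f_t-\phi\|_1\le A_k/C\quad\Longrightarrow\quad|T_t|\ge C^{-1}M^{(1-\gamma)D\operatorname{cost}_\pi(k)}.$$

The constant $C$ does not depend on $M$. As $M$ grows, query counts therefore become exponents of tree size.

### 3.2 Refinement with rapidly growing budgets

For $j\ge-2$, take either the deterministic budgets $\lambda_j=2^j$ or the randomized budgets $\lambda_j=e^{j+\xi}$, with $\xi$ uniform on $[0,1)$. Let $S_j$ minimize $\operatorname{err}$ among trees with at most $\exp(\lambda_j)$ leaves. The target is available to the algorithm, since $f^\star=f_t-\nabla L(f_t)$.

> **Algorithm 1: Functional gradient descent with grafted best trees**
>
> Set $f_0=0$, $j=-2$ and $R_{-2}=\{\Omega\}$. For $t=0,1,\dots$, unless $f_t=f^\star$:
>
> 1. Let $g_t$ be the orthogonal projection of $\nabla L(f_t)$ onto $V(R_j)$, and let $U_t=\|g_t-\nabla L(f_t)\|_2$.
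> 2. If (2) fails, graft $S_{j+1}$ onto $R_j$ to obtain $R_{j+1}$, increase $j$, and return to step 1.
> 3. Set $T_{t+1}=R_j$ and $f_{t+1}=f_t-\eta g_t$.

Write $\tau=\epsilon/\sqrt{\epsilon^2+(1+\epsilon)^2}$.

**Proposition 3.5 (Upper bounds).** *Let $f^\star\in L^2(\Omega)$, $\epsilon\in(0,1)$ and $\eta\in(0,2)$. On the loss (1), Algorithm 1 satisfies*

$$L(f_{t+1})\le\bigl[1-\eta(2-\eta)(1-\tau^2)\bigr]L(f_t).$$

*For $\delta>0$, put $n=N^\star(\tau\delta)$. The deterministic budgets give $N(\delta)\le n^4$, and the randomized budgets give $\mathbb E\ln N(\delta)\le e\ln n$. For $n\ge2$, the deterministic budgets also give*

$$N(\delta)\le(4+\log_2\ln n)^d\,n^{4(1-2^{-d})}. \tag{4}$$

Placing copies of $\phi$ with increasing $M$ in disjoint slabs produces a single target for which these exponents are nearly attained.

**Theorem 3.6.** *For every $\theta\in(0,1)$ there is a dimension $d$ such that, for every $p>0$ and degree $r$, some $f^\star:\Omega\to[0,1]$ has the following properties.*

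**(i) Small fixed trees.** *For all small $\delta$, a dyadic tree with at most $\delta^{-p}$ leaves carries a piecewise constant function uniformly within $\delta$ of $f^\star$. In particular, $N^\star(\delta)\le\delta^{-p}$.*

**(ii) Large nested trees.** *Every nested run satisfies*

$$\limsup_{\delta\to0}\frac{\ln N_1(\delta)}{\ln(1/\delta)}\ge4\theta p.$$

**(iii) Randomization.** *Every random nested run satisfies*

$$\limsup_{\delta\to0}\frac{\mathbb E\ln N_1(\delta)}{\ln(1/\delta)}\ge e\theta p.$$

*Conversely, in any dimension and for any target with $N^\star(\delta)=O(\delta^{-p})$, the two versions of Algorithm 1 make these limits at most $4p$ and $ep$, respectively, even with $N$ in place of $N_1$.*

Hence no nested method satisfies $N(\delta)\le C_1N^\star(C_2\delta)^\rho$ in all dimensions with $\rho<4$, even if $C_1$ and $C_2$ may depend on the target. By (4), the dimension in the theorem must grow as $\theta\to1$. Since (i) is stated in the sup norm and (ii) in $L^1$, the lower bound holds in every $L^q$ with $1\le q\le\infty$.

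It also applies to the best prunings of any single infinite tree. Indeed, the union of its best prunings with at most $1,2,4,\dots,2^j$ leaves has at most $2^{j+1}$ leaves. These unions form a nested run that is within a factor $4$ in size of the best pruning at every accuracy.

## 4 Example: the smallest admissible refinement

Algorithm 1 roughly squares its leaf budget at each refinement. It may seem more economical to refine as little as possible.

Take $r=0$ and allow only midpoint splits. Start from the trivial tree and $f_0=0$, and compute $g_t$ and $U_t$ as in Algorithm 1. The *least-refinement rule* chooses, among all refinements of $T_t$ that pass (2), one with the fewest leaves. It breaks ties by smallest error.

**Proposition 4.1.** *For every $\epsilon\in(0,1)$ and $d=3m$, there is a target that is piecewise constant on a dyadic tree with $2d+1$ leaves and has the following property. For every $\eta\in(0,2)$, the least-refinement rule on the loss (1) has*

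$$N(\delta)=5\cdot2^{d/3}-4\qquad\text{for all sufficiently small }\delta.$$

This example is in the spirit of [4, Theorem 4(a)], which treats splitting by influence. Here the rule optimizes over entire refinements. On the same target, the deterministic version of Algorithm 1 never exceeds $(2d+1)^4$ leaves.

## A Proofs

**Proof of Lemma 3.1.** Let $b_1<\dots<b_n=m$ be the successive record values of $\pi$. Put $b_0=\sigma_0=0$ and $\sigma_i=b_1+\dots+b_i$. Then $b_i\ge i$, and $\operatorname{cost}_\pi(k)\ge\sigma_i$ whenever $b_{i-1}<k\le b_i$.

For the first claim, let $\rho=4(1-\gamma)$ and suppose that $\operatorname{cost}_\pi(k)\le\rho k$ for all $k$. Then $\sigma_{i+1}\le\rho(b_i+1)$ for $0\le i<n$. In particular $b_{i+1}+1\le5(b_i+1)$, so $n\ge\log_5m$.

Fix $\rho'\in(\rho,4)$ and an integer $i_0\ge1$ with $\rho(1+1/i_0)\le\rho'$. For $i_0\le i<n$,

$$\sigma_{i+1}\le\rho'b_i=\rho'(\sigma_i-\sigma_{i-1}).$$

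The ratios $x_i=\sigma_i/\sigma_{i-1}>1$ therefore satisfy $x_{i_0+1}<4$ and, for $i_0<i<n$,

$$x_{i+1}\le\rho'(1-1/x_i)\le(\rho'/4)\,x_i.$$

Thus $1<x_n\le4(\rho'/4)^{n-i_0-1}$, which is impossible for large $m$.

For the second claim, put $\omega_k=1/(k(k+1))$ for $k<m$, and $\omega_m=1/m$. Then $\sum_{k>b}\omega_k=1/(b+1)$ for $0\le b<m$, and $\sum_kk\omega_k\le1+\ln m$. The bid $b_i$ is paid for every $k>b_{i-1}$, so

$$\sum_k\omega_k\operatorname{cost}_\pi(k)\ge\sum_{i=1}^n\frac{b_i}{b_{i-1}+1}.$$

Each term on the right is at least $1$. Using $x\ge e\ln x$ and $b_i\ge i$, the sum is also at least

$$e\ln\Bigl(m\prod_{i<n}\frac{b_i}{b_i+1}\Bigr)\ge e\ln(m/n).$$

Distinguishing $n\ge e\ln m$ from $n<e\ln m$ gives the lower bound $(e-o(1))\ln m$, uniformly in $\pi$. Take expectations and compare with $\sum_kk\omega_k$. ∎

**Proof of Lemma 3.2.** We use the following result [14, Proposition 9]. There is a Boolean function $F$ on $4^h$ bits whose deterministic decision trees all have depth at least $4^h$, and which is constant on each member of a partition $\mathcal C$ into subcubes of codimension at most $3^h$. Each member has measure at least $2^{-c}$, so $|\mathcal C|\le2^c$.

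The adversary always gives an answer that maximizes the decision tree depth of the restricted function. A query lowers this depth by at most one. After $q$ queries, $F$ therefore needs depth at least $D-q$ on the consistent subcube $Z$.

Suppose that $Z$ meets $n$ members of $\mathcal C$. We compute $F$ on $Z$ by a variant of the classical certificate argument [6]. In each round, some member covers at least a fraction $1/n$ of the current subcube, so it fixes at most $\log_2n$ unqueried bits. Query those bits, and stop if the input lies in that member.

Any other consistent member is disjoint from the chosen one, so the two fix some bit to opposite values. That bit was unqueried before the round, since both members were consistent. Each round therefore queries a new fixed bit of every surviving member. After at most $c$ rounds, the member containing the input is identified. Hence $D-q\le c\log_2n$. ∎

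**Proof of Proposition 3.3.** For the first claim, read block $k$ and then the sheet $y_{k,a_k}=(b_1,\dots,b_m)$. For each $j$, test whether $b_j=a_j$. This takes at most $jc$ queries, because each label names a subcube of codimension at most $c$; a string that is not a label fails at once. Finally, read the sheets $y_{j,b_j}$ for all $j$. By (3), the total is at most

$$kD+(m+2)W\le(1+\gamma)kD.$$

For $l\le k$, we have $G_l=1$ exactly when, for every $j\ge l$, both $b_j=a_j$ and the sheet $y_{j,b_j}$ agrees with $(b_1,\dots,b_m)$ in entries $l,\dots,m$. All these conditions have been decided.

For the second claim, run a separate adversary from Lemma 3.2 on every copy of $\{0,1\}^D$, and answer all sheet queries with $0$. This defines the input. Call block $j$ *opened* once it has received at least $(1-\gamma)jD$ queries. Let $\pi$ list the blocks in the order in which they are opened.

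Fix $k$ and $q<(1-\gamma)D\operatorname{cost}_\pi(k)$. Then $q<Q$. Moreover, no block $j\ge k$ is opened after $q$ queries, since opening the first such block and its predecessors in $\pi$ takes at least $(1-\gamma)D\operatorname{cost}_\pi(k)$ queries.

In each block $j\ge k$, some copy has thus received fewer than $(1-\gamma)D$ queries. By Lemma 3.2 and (3), more than $Q$ values of the key $a_j$ remain consistent. Fewer than $Q$ sheets have been touched, so we can choose a consistent value whose sheet $y_{j,a_j}$ is untouched.

Complete the blocks so that they have these keys. Filling the chosen sheets with the keys gives $G_k=1$. Changing one bit in the last entry of $y_{m,a_m}$ then gives $G_k=0$. So $G_k$ is not determined after $q$ queries. ∎

**Proof of Proposition 3.4.** For the first claim with $k\ge1$, take the Boolean tree of Proposition 3.3, without repeated queries. Replace a query to bit $i$ by a dyadic subdivision of coordinate $i$ into $sM$ equal intervals. On each resulting leaf, either $\ell\circ\chi$ is a known index at most $k$, or $0\le\phi\le A_{k+1}$. Use the corresponding amplitude in the first case and zero in the second. For $k=0$, use the zero function.

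For the second claim, let $t_k$ be the first index with $\|f_{t_k}-\phi\|_1\le A_k/C$. We consider only those $k$ for which it exists; if there are none, any $\pi$ works. Since tree sizes are nondecreasing, it suffices to bound $|T_{t_k}|$.

*A random grid.* Independently for each coordinate, choose $w_i$ uniformly in $\{0,\dots,M-1\}$ and $\xi_i$ uniformly in $[0,1)$. For $v\in\{0,\dots,s-1\}^d$, define $x^v\in\Omega$ by

$$x_i^v=\frac{w_i}{M}+\frac{\xi_i+v_i}{sM}.$$

Since $s$ is even, $\chi(x^v)=v\bmod2$. If $v$ is also uniform, then $x^v$ is uniform on $\Omega$. Consequently

$$\mathbb E\sum_v|f_{t_k}-\phi|(x^v)\le s^dA_k/C.$$

For a box $B$, let $\kappa(B)$ count the coordinates $i$ in which its side has an endpoint in $(w_i/M,(w_i+1)/M)$. These events are independent and each has probability at most $2/M$. Hence $\mathbb E M^{\kappa(B)}\le3^d$.

By Markov's inequality and a union bound, with probability at least $1-m(4s^d+3^d)/C=1/2$ we have, for every $k$ considered,

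$$\max_v|f_{t_k}-\phi|(x^v)<A_k/4,\qquad\sum_{B\text{ leaf of }T_{t_k}}M^{\kappa(B)}\le C|T_{t_k}|. \tag{5}$$

Fix a grid satisfying (5).

*A query strategy.* Walk down the largest of the trees $T_{t_k}$. At a split in coordinate $i$, proceed as follows.

- If bit $i$ is unqueried and all $s$ grid values of that coordinate lie on one side, go to that side.
- Otherwise query $z_i$, unless it is already known, and go to the side containing the grid value with index $v_i=z_i$.

At the end, query the remaining bits in a fixed order.

During the walk, the current box $B$ contains every $x^v$ with $v_i=z_i$ for all queried $i$. In each queried coordinate, its side contains one grid value and misses another, so that coordinate contributes to $\kappa(B)$. Thus at most $\kappa(B)$ queries have been made on reaching $B$.

Apply Proposition 3.3 to this strategy, obtaining an input and a permutation $\pi$. Because the trees are nested, the walk on this input passes through a leaf $B_k$ of every $T_{t_k}$.

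*On reaching $B_k$, the function $G_k$ is determined.* Suppose it is not. Then two consistent inputs $z',z''$ differ in a single unqueried bit $i$ and have different values of $G_k$. Hence

$$|\Phi(z')-\Phi(z'')|\ge A_k-A_{k+1}\ge A_k/2.$$

Consider the grid points with $v_l=z'_l$ for $l\ne i$ and $v_i=0,\dots,r+1$. They are equally spaced and lie in $B_k$. Along them, $\phi$ alternates between $\Phi(z')$ and $\Phi(z'')$, so its finite difference of order $r+1$ has magnitude at least $2^{r-1}A_k$.

The same difference of $f_{t_k}$ vanishes, since $f_{t_k}$ is a polynomial of degree at most $r$ on this segment. By (5), the difference of $f_{t_k}-\phi$ has magnitude less than $2^{r+1}A_k/4=2^{r-1}A_k$. This is a contradiction.

It follows that $\kappa(B_k)\ge(1-\gamma)D\operatorname{cost}_\pi(k)$. The second inequality in (5) completes the proof. ∎

**Proof of Proposition 3.5.** The trees $S_j$ exist by compactness. There are finitely many tree shapes of a given size, and the error is continuous in the relative split positions in $[0,1]$. A degenerate leaf contributes zero error and can be deleted. Piecewise constant functions are dense in $L^2$, so $\operatorname{err}(R_j)\le\operatorname{err}(S_j)\to0$.

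Since $f_t\in V(R_j)$, we have $U_t=\operatorname{err}(R_j)$ and $\|f_t-f^\star\|_2^2=U_t^2+\|g_t\|_2^2$. The test (2) is therefore equivalent to

$$\operatorname{err}(R_j)<\tau\|f_t-f^\star\|_2. \tag{6}$$

In particular, the refinement loop terminates whenever $f_t\ne f^\star$. For an accepted step,

$$\|f_{t+1}-f^\star\|_2^2=\|f_t-f^\star\|_2^2-\eta(2-\eta)\|g_t\|_2^2,$$

and $\|g_t\|_2^2\ge(1-\tau^2)\|f_t-f^\star\|_2^2$. This proves linear convergence.

If $n=1$, the trivial tree passes (6) as long as the error exceeds $\delta$, so $N(\delta)=1$. Otherwise let $J$ be the first index with $\lambda_J\ge\ln n$. Then $J>-2$ and $\operatorname{err}(R_J)\le\tau\delta$. While the error exceeds $\delta$, the tree $R_J$ passes (6), so the algorithm does not move beyond it. Hence

$$\ln N(\delta)\le\ln|R_J|\le\sum_{j\le J}\lambda_j.$$

For the deterministic budgets, the sum is at most $2\lambda_J<4\ln n$. For the randomized budgets, it is at most $\lambda_Je/(e-1)$. In that case $\ln(\lambda_J/\ln n)$ is uniform on $[0,1)$, so $\mathbb E\lambda_J=(e-1)\ln n$.

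For (4), note that a leaf of $R_J$ is an intersection of one leaf from each of $S_{-2},\dots,S_J$, and is identified by its lower corner. Each coordinate of that corner is supplied by one of these leaves. There are at most $(J+3)^d$ ways to specify which tree supplies each coordinate. Each specification involves at most $d$ distinct trees, so the number of choices for their leaves is at most

$$\exp\bigl(2^J+\dots+2^{J-d+1}\bigr)\le n^{4(1-2^{-d})}.$$

Finally, $J+3\le4+\log_2\ln n$. ∎

**Proof of Theorem 3.6.** Choose $\gamma\in(0,1)$ with $(1-\gamma)^2/(1+2\gamma)\ge\theta$. Choose $m$ by Lemma 3.1, and then $h$ by (3). This fixes $d$. Given $p$ and $r$, fix a power of two $s\ge r+2$ and put

$$p'=\frac{p}{1+2\gamma},\qquad M_\nu=2^{\nu^2},\qquad A_{\nu,k}=M_\nu^{-kD/p'}\quad(1\le k\le m).$$

Take $\nu_0\ge1$ so large that, for $\nu\ge\nu_0$,

$$M_\nu^{-D/p'}\le\tfrac12,\qquad(sM_\nu)^{1+\gamma}\le M_\nu^{1+3\gamma/2}.$$

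Let $\phi_\nu$ be the function of Proposition 3.4 with these parameters. For $\nu\ge\nu_0$, let $f^\star$ be the affinely rescaled copy of $\phi_\nu$ on the slab

$$\Omega_\nu=[2^{-\nu},2^{1-\nu})\times[0,1)^{d-1}.$$

Set $f^\star=0$ elsewhere.

*Claim (i).* Let $k_\nu$ be the number of amplitudes $A_{\nu,k}$ exceeding $\delta$. It is positive only for $\nu\le\bar\nu=O(\sqrt{\ln(1/\delta)})$. Separate the first $\bar\nu$ slabs by $\bar\nu$ midpoint splits.

On each slab with $k_\nu\ge1$, Proposition 3.4 gives uniform error at most $\delta$ with at most

$$M_\nu^{(1+3\gamma/2)k_\nu D}=A_{\nu,k_\nu}^{-(1+3\gamma/2)p'}\le\delta^{-(1+3\gamma/2)p'}$$

leaves. Elsewhere the zero function has error at most $\delta$. The total is at most $(\bar\nu+1)\delta^{-(1+3\gamma/2)p'}$, which is below $\delta^{-p}$ for small $\delta$.

*Claims (ii) and (iii).* Restrict a nested run to $\Omega_\nu$ and rescale. The result is a nested run on $\Omega$ with no more leaves, and its $L^1$ errors grow by a factor of at most $2^\nu$. Put $\delta_{\nu,k}=2^{-\nu}A_{\nu,k}/C$. By Proposition 3.4 there is a permutation $\pi_\nu$ such that

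$$\ln N_1(\delta_{\nu,k})\ge(1-\gamma)D\operatorname{cost}_{\pi_\nu}(k)\ln M_\nu-\ln C\qquad(1\le k\le m).$$

For a random run, take the lexicographically first such permutation, which is measurable. As $\nu\to\infty$,

$$\ln(1/\delta_{\nu,k})=(1+o(1))\,(kD/p')\ln M_\nu.$$

Therefore

$$\frac{\ln N_1(\delta_{\nu,k})}{\ln(1/\delta_{\nu,k})}\ge(1-\gamma)\,p'\,\frac{\operatorname{cost}_{\pi_\nu}(k)}{k}-o(1),$$

where the $o(1)$ term is uniform in $k$ and in the run. For each $\nu$, choose $k$ by the appropriate part of Lemma 3.1. Since $(1-\gamma)^2p'\ge\theta p$, both claims follow.

The converse follows from Proposition 3.5. ∎

**Proof of Proposition 4.1.** Group the leading binary digits of the $3m$ coordinates into triples $(a_k,y_k,y'_k)$. Define

$$\psi_k=(1-a_k)y_k-a_ky'_k,\qquad P_k=\prod_{l\le k}(1-y_l)(1-y'_l),\qquad P_0=1.$$

Put $\varphi_{2k-1}=P_{k-1}\psi_k$ and $\varphi_{2k}=P_k$. For a small $\zeta>0$ chosen below, let

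$$f^\star=\sum_{j=1}^{2m}\zeta^j\varphi_j.$$

*Two exact trees.* At stage $k$, the small tree splits on $y_k$ and $y'_k$. If both are zero, it proceeds to stage $k+1$. In the other three boxes it splits on $a_k$ and stops. It represents $f^\star$ with $6m+1=2d+1$ leaves.

The large tree $T^\circ$ splits first on $a_k$. It then splits on the *selected* bit, which is $y_k$ if $a_k=0$ and $y'_k$ otherwise. If that bit is zero, it splits on the other bit, and it proceeds to stage $k+1$ if both are zero. Its size obeys $n_k=2(n_{k-1}+2)$ with $n_0=1$, so $|T^\circ|=5\cdot2^m-4$.

Give the first two kinds of splits at stage $k$ the *level* $2k-1$, and the third kind the level $2k$. At a node of level $j$, every $\varphi_i$ with $i<j$ is constant. On that node, $\varphi_j$ is either $\psi_k$ or a nonconstant function of a single bit.

*Choice of $\zeta$.* Call a dyadic tree *Boolean* if no path splits a coordinate twice. Starting from a Boolean tree, the rule chooses only Boolean trees. Indeed, at a second split of a coordinate the target is identical on the two halves. Replacing the node by the better of its two subtrees, rescaled, saves leaves without increasing the error.

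There are finitely many Boolean trees. Let $\Delta\in(0,1]$ be a lower bound on all positive gaps between the numbers $\operatorname{dist}(\varphi_j,V(T))$, over all $j$ and Boolean $T$. These numbers include zero. Choose $\zeta<\tau\Delta/8$.

*Every $T_t$ is a pruning of $T^\circ$.* We argue by induction. If $T_t=T^\circ$, the test passes without refinement. Otherwise let $j$ be the least level of a leaf of $T_t$ that is internal in $T^\circ$, and put $E(T)=\operatorname{dist}(\varphi_j,V(T))$. For Boolean $T\succeq T_t$,

$$|\zeta^{-j}\operatorname{err}(T)-E(T)|\le2\zeta,\qquad E(T_t)\ge\Delta. \tag{7}$$

This has two consequences. First, a strictly smaller $E$ gives a strictly smaller $\operatorname{err}$, because $4\zeta<\Delta$. Second, any such $T$ with $E(T)=0$ passes the test in the form (6), because

$$\operatorname{err}(T)\le2\zeta^{j+1}<\tau\zeta^j(\Delta-2\zeta)\le\tau\operatorname{err}(T_t)\le\tau\|f_t-f^\star\|_2.$$

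So $T_{t+1}$ minimizes $E$ among Boolean refinements with at most $|T_{t+1}|$ leaves. It is also no larger than any Boolean refinement with $E=0$.

On a leaf $B$ of $T_t$, the function $\varphi_j$ is constant, depends on one bit, or equals $\psi_k$. Representing it exactly takes $n_B=0$, $1$ or $3$ splits, respectively. In the last case its variance is $1/2$, and the largest possible reductions in mean squared error on $B$ are:

| First split | One split | Two splits | Three splits |
|---|---|---|---|
| $a_k$ | $1/4$ | $3/8$ | $1/2$ |
| $y_k$ or $y'_k$ | $1/16$ | $11/32$ | $<1/2$ |
| any other bit | $0$ | $1/8$ | $<1/2$ |

For the last column, note that after any first split other than $a_k$, one half takes three values and the other at least two. After a split on $a_k$, only the selected bit reduces the error. Thus every optimal choice of at most $n_B$ splits follows $T^\circ$, and the optimal reduction increases strictly up to $n_B$ splits.

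The total number of new splits is at most $\sum_Bn_B$. If one leaf received more than $n_B$, another leaf $B'$ would receive fewer than $n_{B'}$. We could then represent $\varphi_j$ exactly on $B$ and give $B'$ one more split, lowering $E$ without adding leaves. Hence each leaf receives at most $n_B$ splits, placed optimally, and $T_{t+1}$ is a pruning of $T^\circ$.

The convergence calculation in Proposition 3.5 applies to this rule as well, so $f_t\to f^\star$. By (7), each of the finitely many proper prunings of $T^\circ$ has positive error. For all sufficiently small $\delta$, therefore, $N(\delta)=|T^\circ|=5\cdot2^m-4$. ∎
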